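# Learning Interaction Kernels from Consensus Outcomes on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in Euclidean space that attract each other through a radial kernel reach consensus at their initial mean, so the outcome says nothing about the kernel. We ask what the outcome reveals on a Riemannian manifold. For three or more agents, we prove that the map from initial configuration to consensus point determines the kernel, up to the unit of time, if and only if the manifold is not flat. Curvature in an arbitrarily small region suffices to determine the kernel at every distance below the injectivity radius. On spheres and hyperbolic spaces we give an inversion formula, and it is enough to know on which side of a fixed hypersurface each consensus falls. From $M$ noisy outcomes, a convex least squares estimator recovers an $s$-smooth kernel at the rate $M^{-s/(2s+3)}$, which is minimax optimal. This rate holds on convex balls in non-flat locally symmetric spaces, and near any point of nonzero curvature in general.

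***Keywords:*** Interacting Agent Systems | Opinion Dynamics | Curvature | Identifiability | Minimax Rates

## 1 Introduction

A group that deliberates often leaves a record of where its members started and what they agreed on, but none of the process in between. Methods for learning interaction laws usually need that process, in the form of velocities or time-stamped positions. In this work we ask when the outcomes alone determine the law.

We use the model of Maggioni, Miller, Qiu and Zhong [8]. Let $(\mathcal M,g)$ be a connected, complete Riemannian manifold of dimension $d\ge2$, and let $N$ agents evolve by
$$\dot x_i=\frac1N\sum_{j=1}^N\phi(r_{ij})\,w(x_i,x_j),\qquad r_{ij}=d_{\mathcal M}(x_i,x_j),\quad w(x,y)=\exp_x^{-1}y. \tag{1}$$
If the *interaction kernel* $\phi$ is positive, nearby agents starting at $X=(x_1,\dots,x_N)$ converge to a common point $\mathsf C_\phi(X)$. We call $\mathsf C_\phi$ the *consensus map*. Multiplying $\phi$ by a constant only rescales time and leaves this map unchanged.

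Two agents always meet at their midpoint, and in $\mathbb R^d$ any number of agents meet at their mean. Our main result says that there are no other obstructions. For $N\ge3$,
$$\mathsf C_\phi\text{ determines }\phi\text{ up to a constant factor}\iff\mathcal M\text{ is not flat}.$$

The proof compares two groups of agents, one of which is slightly divided. Curvature then displaces the consensus by an amount quadratic in the division. The displacement depends on how fast the division closes relative to the gap $r$ between the groups, and so it records $\phi(0)/\phi(r)$. A Riccati equation shows that it can vanish for a whole interval of gaps only if the curvature vanishes.

We then consider $M$ random initial configurations with noisy outcomes. We construct an estimator $\hat\phi_M$, which requires no simulation of (1), such that
$$\mathbb E\big[\mathrm{Err}(\hat\phi_M,\phi)^2\big]\le C\,M^{-\frac{2s}{2s+3}},$$
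where Err is an $L^2$ distance between normalized kernels. We prove a matching lower bound. The exponent does not depend on the dimension $Nd$ of the state space.

### 1.1 Connections and Related Work

Nonparametric learning of $\phi$ from positions and velocities was developed in [7] and carried to manifolds in [8], with rate $(\log M/M)^{s/(2s+1)}$ under a coercivity hypothesis. Tang, Tuerkoen and Zhou [10] proved coercivity on manifolds for i.i.d. and conditionally i.i.d. positions, again for velocity data.

The closest work without temporal information is that of Hao, Maggioni and Zhong [5], who learn Euclidean kernels from steady patterns. They point out that their problem becomes completely ill-posed when the agents collapse to consensus. In Euclidean space, also recording the initial condition does not help with such outcomes. We show that on every non-flat manifold it does. Chu, Li and Porter [2] study another form of partial data, in a mean-field opinion model.

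Tron, Afsari and Vidal [11] observed that Riemannian consensus need not reach the Fréchet mean, and Fetecau and Zhang [4] noted that the Riemannian centre of mass need not be conserved. Algorithms have been designed to remove this discrepancy [6]. We have not found earlier work that uses it to identify the kernel. The mechanism is related to swimming in curved space, where internal forces displace a body [13, 1].

Convergence to consensus in convex balls is known [11, 3], and we include the short arguments we need. Integrating an equation against test functions to avoid differentiating data is a standard device; see, for example, [9].

## 2 Model Equations

Throughout, $N\ge3$, $n=N-2$, and $0<R\le\operatorname{inj}(\mathcal M)$. Along a unit-speed geodesic $\gamma$ we identify the normal spaces with $\mathbb R^{d-1}$ by a parallel orthonormal frame.

| Variable | Definition |
|---|---|
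| $(u,z)$ | Fermi coordinates of the point $\exp_{\gamma(u)}z$ |
| $K(u)$ | Jacobi operator $z\mapsto \mathrm{Rm}(z,\dot\gamma)\dot\gamma$ at $\gamma(u)$ |
| $H(a,b)$ | Hessian of $d_{\mathcal M}(\cdot,\gamma(b))$ at $\gamma(a)$ on the normal space, for $0<b-a<R$ |
| $Q(a,b)$ | $K(a)-\frac12(\partial_a+\partial_b)H(a,b)$ |

*Table 1: Geometric notation.*

### 2.1 Main model

Let $\mathcal P$ be the set of positive, locally Lipschitz functions on $[0,R)$. We write (1) as
$$\dot X=f_\phi(X)=\sum_{i<j}\phi(r_{ij})W_{ij}(X).$$
The field $W_{ij}$ has $i$-th component $w(x_i,x_j)/N$, $j$-th component $w(x_j,x_i)/N$, and no others.

The domain of $\mathsf C_\phi$ consists of the configurations whose trajectory keeps all distances below $R$ and converges to some $(q,\dots,q)$. Then $\mathsf C_\phi(X)=q$. This map is invariant under permutations of the agents.

A configuration is *collinear* if it lies on a geodesic segment shorter than $R$. The domain contains a neighbourhood of every collinear configuration (Lemma A.1).

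## 3 Learning Framework

The assumptions of this section are used only for the statistical results.

Let $\mathcal D$ be the open ball of radius $R/2$ about a point $o$, with $R<\operatorname{inj}(\mathcal M)$. Assume that $\overline{\mathcal D}$ is geodesically convex and that $d_{\mathcal M}(\cdot,y)$ is convex on $\overline{\mathcal D}$ for every $y\in\overline{\mathcal D}$. This holds for all $R$ in hyperbolic space, for $R<\pi/2$ on the unit sphere, and for small $R$ in general. Normal coordinates identify $\mathcal D$ with a Euclidean ball. Integrals and divergences refer to these coordinates.

Fix $s>2$ and $S>1$. The hypothesis space is the compact convex set
$$\mathcal H=\big\{\phi(r)=\Phi(r^2):\ \|\Phi\|_{C^s([0,R^2])}\le S,\ \Phi\ge1/S\big\},$$
where $C^s$ is the Hölder space, read as $C^{s-1,1}$ for integer $s$. For an unknown $\phi\in\mathcal H$ we observe i.i.d. pairs
$$(X^m,Y^m),\qquad Y^m=\mathsf C_\phi(X^m)+\sigma\xi^m,\qquad m=1,\dots,M.$$
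Here $X^m$ has a known density $p\ge p_0>0$ on $\mathcal D^N$, $\sigma>0$, and $\xi^m$ is an independent standard Gaussian vector in $\mathbb R^d$.

### 3.1 Geometric Loss Functionals

The consensus map depends nonlinearly on the kernel. However, it is constant along trajectories, so $\psi=\phi$ solves the equation
$$D\mathsf C_\phi\,f_\psi=0, \tag{2}$$
which is linear in $\psi$. Our loss tests a weak form of (2).

Let $\Omega\subset\mathcal D^N$ be the set of configurations of distinct agents. Enumerate the balls with rational centre and radius whose closures lie in $\Omega$. For the $\ell$-th ball fix a smooth function $\omega_\ell$, positive inside and zero outside, with $\|\omega_\ell\|_{C^1}\le2^{-\ell}$.

For $k\ge2$ let $\zeta_1,\dots,\zeta_{k-1}$ be the hat functions of height one at the interior nodes of the uniform partition of $[0,R]$ into $k$ cells. Set $\chi_{j\ell}=\zeta_j(r_{12})\,\omega_\ell$ and
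$$T_{j\ell}(\psi)=\frac1M\sum_{m=1}^MY^m\,\frac{\operatorname{div}(\chi_{j\ell}f_\psi)(X^m)}{p(X^m)},\qquad
\mathcal E_{M,k}(\psi)=k\sum_{\ell=1}^k\sum_{j=1}^{k-1}|T_{j\ell}(\psi)|^2.$$
Integration by parts gives $\mathbb E\,T_{j\ell}(\psi)=-\int\chi_{j\ell}\,D\mathsf C_\phi f_\psi$. The population loss is therefore
$$\mathcal E^\phi_{\infty,k}(\psi)=k\sum_{\ell=1}^k\sum_{j=1}^{k-1}\Big|\int\chi_{j\ell}\,D\mathsf C_\phi f_\psi\,dX\Big|^2,$$
which vanishes at $\psi=\phi$.

### 3.2 Performance Measures

Fix a compact interval $I\subset(0,R)$ of positive length, and let $\bar\phi$ be the average of $\phi$ over $I$. Since the unit of time is not observed, we use
$$\mathrm{Err}(\psi,\phi)=\big\|\psi/\bar\psi-\phi/\bar\phi\big\|_{L^2(I)}.$$

### 3.3 Algorithm

1. Set $k=\max\{2,\lceil M^{1/(2s+3)}\rceil\}$.
2. Assemble the linear maps $T_{j\ell}$ from the data.
3. Return a minimizer $\hat\phi_M$ of the convex quadratic functional $\mathcal E_{M,k}$ over $\mathcal H$.

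## 4 Learning Theory

We state the main results here and prove them in the Appendix.

### 4.1 Learnability: the role of curvature

**Theorem 4.1.** *Let $\phi,\psi\in\mathcal P$.*

*(a) If $\mathcal M$ is flat, then $\mathsf C_\phi=\mathsf C_\psi$ wherever both are defined.*

*(b) If $\mathcal M$ is not flat and $\mathsf C_\phi=\mathsf C_\psi$ on a neighbourhood of the collinear configurations, then $\psi=\lambda\phi$ on $[0,R)$ for some $\lambda>0$.*

Call a continuous map from configurations to $\mathcal M$ a centre of mass if it sends $(q,\dots,q)$ to $q$. A centre of mass conserved by (1) must equal $\mathsf C_\phi$. So on a non-flat manifold, no centre of mass is conserved by two non-proportional kernels.

Part (b) rests on an expansion of the consensus map. Take a segment $\gamma([a,b])$ of length $r\in(0,R)$, a normal vector $e$, and the configuration
$$X^\varepsilon=\big(\exp_{\gamma(a)}(\varepsilon e),\ \exp_{\gamma(a)}(-\varepsilon e),\ \gamma(b),\dots,\gamma(b)\big).$$
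Call $c=(2a+nb)/N$ the *centre* of the segment. For $0<\rho\le r$, let $H_\rho$ and $Q_\rho$ be the values of $H$ and $Q$ at $(c-n\rho/N,\ c+2\rho/N)$. These are the endpoints of the segment of length $\rho$ with the same centre. Define a symmetric matrix $B_\phi(r)$ by
$$\langle B_\phi(r)e,e\rangle=\frac{2n}{N^2}\int_0^r\langle Q_\rho e(\rho),e(\rho)\rangle\,d\rho, \tag{3}$$
where
$$e'(\rho)=\Big(\frac{2\phi(0)}{N\rho\,\phi(\rho)}+\frac nNH_\rho\Big)e(\rho),\qquad e(r)=e. \tag{4}$$

**Theorem 4.2.** *For $\phi\in\mathcal P$, the point $\mathsf C_\phi(X^\varepsilon)$ has Fermi coordinates*
$$u=c+\varepsilon^2\langle B_\phi(r)e,e\rangle+o(\varepsilon^2),\qquad z=o(\varepsilon). \tag{5}$$
*This remains true if the segment is shifted along $\gamma$ by $o(1)$ and the leading term $c$ is shifted with it. Moreover, for fixed $\gamma$ and $c$,*
$$B_\phi'+\frac{4\phi(0)}{Nr\,\phi(r)}B_\phi+\frac nN\big(H_rB_\phi+B_\phi H_r\big)=\frac{2n}{N^2}Q_r. \tag{6}$$

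### 4.2 Coercivity

Identifiability needs $B_\phi\ne0$ only for a dense set of lengths. For stability we require it at every length.

**Definition 4.1.** The ball $\mathcal D$ has *active curvature* if, for every $\phi\in\mathcal H$ and $r\in(0,R)$, some geodesic segment of length $r$ in $\mathcal D$ has $B_\phi(r)\neq0$.

**Proposition 4.3.** *The ball $\mathcal D$ has active curvature in each of the following cases.*

*(i) $\mathcal M$ is locally symmetric and not flat.*

*(ii) The curvature tensor is nonzero at $o$, and $R$ is below a constant depending only on $\mathcal M$ and $o$.*

**Theorem 4.4.** *If $\mathcal D$ has active curvature, there is a constant $C$ such that, for all $\phi,\psi\in\mathcal H$ and $k\ge2$,*
$$\mathrm{Err}(\psi,\phi)\le C\big(\mathcal E^\phi_{\infty,k}(\psi)^{1/2}+k^{-s}\big).$$

### 4.3 Convergence Rate

**Theorem 4.5.** *If $\mathcal D$ has active curvature, there are constants $C_1,C_2>0$, independent of $M$, such that*
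$$C_1M^{-\frac{2s}{2s+3}}\le\inf_{\tilde\phi}\sup_{\phi\in\mathcal H}\mathbb E\,\mathrm{Err}(\tilde\phi,\phi)^2\le\sup_{\phi\in\mathcal H}\mathbb E\,\mathrm{Err}(\hat\phi_M,\phi)^2\le C_2M^{-\frac{2s}{2s+3}},$$
*where the infimum is over all estimators.*

This is the rate for estimating the derivative of an $(s+1)$-smooth function of one variable. The constants depend on $N$, $I$, the geometry and the other fixed parameters. The constant $C_2$ comes from a compactness argument and is not explicit.

## 5 Examples: the Model Spaces

Suppose $\mathcal M$ is locally symmetric. Then $K$ is constant along $\gamma$, $H$ depends only on $b-a$, and $Q=K$.

Let $e$ be a unit eigenvector of $K$ with eigenvalue $\kappa\ne0$. Let $\mathrm{sn}$ solve $\mathrm{sn}''+\kappa\,\mathrm{sn}=0$ with $\mathrm{sn}(0)=0$ and $\mathrm{sn}'(0)=1$. Then $H_re=(\mathrm{sn}'(r)/\mathrm{sn}(r))\,e$. By (3) and (4), the function $\beta(r)=\langle B_\phi(r)e,e\rangle$ is
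$$\beta(r)=\frac{2n\kappa}{N^2}\int_0^r\Big(\frac{\mathrm{sn}\,\rho}{\mathrm{sn}\,r}\Big)^{2n/N}\exp\Big(-\frac4N\int_\rho^r\frac{\phi(0)\,d\tau}{\tau\phi(\tau)}\Big)d\rho. \tag{7}$$
Thus $\beta$ has the sign of $\kappa$. On the sphere the consensus moves towards the united group, and on the Poincaré disk towards the divided one.

Since $\beta\neq0$, equation (6) gives the inversion formula
$$\frac{\phi(0)}{\phi(r)}=\frac{r}{4\beta(r)}\Big(\frac{2n\kappa}N-N\beta'(r)-2n\frac{\mathrm{sn}'(r)}{\mathrm{sn}(r)}\beta(r)\Big). \tag{8}$$
With $R=1$, this applies to the opinion dynamics kernel of [8] on both manifolds used there.

One bit per outcome already identifies the kernel.

**Corollary 5.1.** *Let $\mathcal M$ be locally symmetric and $h:\mathcal M\to\mathbb R$ smooth. Suppose $h(q)=0$, $\nabla h(q)\ne0$, and the Jacobi operator in the direction $\nabla h(q)$ is nonzero. If $\phi,\psi\in\mathcal P$ and the sets $\{h\circ\mathsf C_\phi>0\}$ and $\{h\circ\mathsf C_\psi>0\}$ agree on the common domain, then $\psi=\lambda\phi$.*

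*Proof.* Let $\gamma$ leave $\gamma(0)=q$ in the direction $\nabla h(q)$, so that $h=|\nabla h(q)|\,u+O(u^2+|z|^2)$. Apply (5) to the segment of length $r$ with centre $\tau\varepsilon^2$. This gives
$$h(\mathsf C_\phi(X^\varepsilon))=|\nabla h(q)|\,\varepsilon^2(\tau+\beta(r))+o(\varepsilon^2).$$
As $\tau$ varies, the signs for small $\varepsilon$ determine $\beta(r)$. Now use (8). ∎

On a sphere, for example, it suffices to know which of two fixed hemispheres receives each consensus.

## 6 Conclusion

Consensus outcomes identify an attractive kernel exactly when the underlying space is not flat. Under active curvature they do so at the optimal rate $M^{-s/(2s+3)}$. We have not determined whether every non-flat ball as in Section 3 has active curvature, or how the constants depend on $N$. The rate for an unknown initial density, and the rate for one-bit observations, also remain open.

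## A Preliminaries

Below, $C$ and $\mu$ denote positive constants that may change from line to line.

### A.1 Convergence to Consensus

**Lemma A.1.** *Let $\phi\in\mathcal P$ and let $X^0$ be collinear. Then $\mathsf C_\phi(X^0)$ is the arclength mean of $X^0$. All $X$ near $X^0$ lie in the domain of $\mathsf C_\phi$ and satisfy $\operatorname{diam}X_t\le C\exp(-\mu t)$ with uniform constants. As $X\to X^0$, the trajectories converge uniformly on $[0,\infty)$.*

*Proof.* On the segment, (1) is the Euclidean system in one dimension. It preserves the mean, and its diameter decays exponentially.

In a chart about the limit point,
$$\dot x_i=\phi(0)(\bar x-x_i)+O(\Delta^2),$$
where $\bar x$ and $\Delta$ are the coordinate mean and diameter. Hence $\dot\Delta\le-\phi(0)\Delta+C\Delta^2$ almost everywhere, and $|\dot x_i|\le C\Delta$. Configurations close enough to that consensus therefore stay close and converge at a uniform exponential rate. Continuous dependence on a finite time interval completes the proof. ∎

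**Lemma A.2.** *In the setting of Section 3, $\mathsf C_\phi$ is defined and $C^2$ on $\mathcal D^N$, with derivatives bounded uniformly over $\phi\in\mathcal H$. If $\phi_\nu\to\phi$ uniformly in $\mathcal H$, then $\mathsf C_{\phi_\nu}\to\mathsf C_\phi$ in $C^1_{\rm loc}$.*

*Proof.* Convexity gives
$$\langle\nabla_xd_{\mathcal M}(x,y),w(x,x')\rangle\le d_{\mathcal M}(x',y)-d_{\mathcal M}(x,y).$$
Taking $y=o$ shows that $\max_id_{\mathcal M}(o,x_i)$ does not increase. For a pair realizing the diameter, the same inequality gives $\dot r_{ij}\le-\frac2N\phi(r_{ij})r_{ij}$. So trajectories stay in $\mathcal D^N$ and converge at a uniform exponential rate.

The fields $f_\phi$ are bounded in $C^{2,\alpha}$, with $\alpha=\min(s-2,1)$. On the diagonal, $f_\phi=0$ and $Df_\phi=-\phi(0)\Pi$, where $\Pi$ is the orthogonal projection onto the complement of the diagonal. The first derivative $P_1$ of the flow thus solves
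$$\dot P_1=\big(-\phi(0)\Pi+O(\exp(-\mu t))\big)P_1.$$
By Grönwall's inequality $P_1$ is bounded. It follows that $\Pi P_1$, and then $\dot P_1$, decay exponentially.

The second derivative solves $\dot P_2=Df_\phi P_2+D^2f_\phi(P_1,P_1)$. On the diagonal, $D^2f_\phi$ vanishes on pairs of vectors tangent to the diagonal. By Hölder continuity and the decay of $\Pi P_1$, the forcing term decays exponentially. As before, $P_2$ is bounded and $\dot P_2$ decays exponentially.

Hence the flow converges in $C^2$ as $t\to\infty$, uniformly in $\phi$. Finite-time flows depend continuously on $\phi$, so $\mathsf C_{\phi_\nu}\to\mathsf C_\phi$ uniformly. The $C^2$ bound upgrades this to $C^1_{\rm loc}$. ∎

### A.2 Riemannian Geometry near a Geodesic

The matrix $(b-a)H(a,b)$ is the normal Hessian of $\frac12d_{\mathcal M}^2$. It is smooth up to $a=b$ and equals $\mathrm{Id}+O((b-a)^2)$. Therefore
$$H=\frac{\mathrm{Id}}{b-a}+O(b-a),\qquad Q=K(a)+O(b-a). \tag{9}$$
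In particular, $e(\rho)$ stays bounded as $\rho\to0$ and the integral (3) converges.

Work in a thin Fermi tube about a segment shorter than $R$. For $x=(u,z)$ and $y=(u',z')$, put $Z=\max(|z|,|z'|)$ and $\varrho=|x-y|$. Write $w=(w^\parallel,w^\perp)$ in coordinates, and set
$$\Xi(x,y)=w^\parallel(x,y)+w^\parallel(y,x).$$

**Lemma A.3.** *In the tube,*
$$w^\perp(x,y)=z'-z+O(Z\varrho),\qquad \Xi=O(Z^2\varrho). \tag{10}$$
*When $u'-u$ is bounded below by a positive constant,*
$$\begin{aligned}w^\perp(x,y)&=-(u'-u)H(u,u')z+O(|z'|+Z^2),\\ \Xi&=(u'-u)\langle Q(u,u')z,z\rangle+O(Z|z'|+Z^3).\end{aligned} \tag{11}$$

*Proof.* In Fermi coordinates, $g=\mathrm{Id}+O(|z|^2)$ and $g^{uu}=1+\langle K(u)z,z\rangle+O(|z|^3)$. Also
$$w(x,y)=-\tfrac12\nabla_xd_{\mathcal M}^2(x,y)=y-x+\tfrac12\Gamma_x(y-x,y-x)+O(\varrho^3),$$
with Christoffel symbols $\Gamma_x=O(|z|)$.

The smooth function $w^\perp-(z'-z)$ vanishes when $Z=0$, and its differential is $O(\varrho)$. Integrating along $(u,tz,u',tz')$ for $0\le t\le1$ gives the first estimate in (10).

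The first variation formula gives $d_{\mathcal M}^2=(u'-u)^2+O(Z^2)$, so $w^\parallel=u'-u+O(Z^2)$. Thus $\Xi$ and $\partial_{u'}\Xi$ are $O(Z^2)$. At $u'=u$, the Christoffel expansion gives $\Xi=O(Z|z'-z|^2)$. Integrating in $u'$ proves the second estimate.

For (11) we may set $z'=0$, at the cost of the stated errors. Then
$$d_{\mathcal M}=u'-u+\tfrac12\langle Hz,z\rangle+O(|z|^3).$$
Taking gradients gives the formula for $w^\perp$. Up to $O(|z|^3)$, it also gives
$$w^\parallel(x,y)=d_{\mathcal M}\big(1+\langle Kz,z\rangle-\tfrac12\langle\partial_aH\,z,z\rangle\big),\qquad w^\parallel(y,x)=-d_{\mathcal M}\big(1+\tfrac12\langle\partial_bH\,z,z\rangle\big).$$
Adding these proves (11). ∎

**Lemma A.4.** *If $Q$ vanishes on an open set of pairs $(a,b)$, then $K(a)=0$ for every pair in that set.*

*Proof.* Let $Y$ be the normal Jacobi field with $Y(a)=e\ne0$ and $Y(b)=0$. Then $He=-Y'(a)$, and the Jacobi equation gives
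$$\partial_aH=H^2+K(a).$$
The field $\partial_bY$ is a Jacobi field with values $0$ at $a$ and $-Y'(b)$ at $b$. Its Wronskian with $Y$ is constant, which gives
$$\langle\partial_bH\,e,e\rangle=-|Y'(b)|^2<0.$$

On the open set, $(\partial_a+\partial_b)H=2K(a)$. Applying $\partial_a+\partial_b$ to the Riccati equation yields $2K'=2(HK+KH)+K'$, that is,
$$K'(a)=2(HK+KH).$$
The left side does not depend on $b$, so $(\partial_bH)K+K(\partial_bH)=0$. If $Ke=\kappa e$ with $e\neq0$, then $2\kappa\langle\partial_bH\,e,e\rangle=0$. Every eigenvalue of the symmetric matrix $K(a)$ is therefore zero. ∎

## B Learning Theory: Foundation

### B.1 Displacement of the Consensus and Identifiability

*Proof of Theorem 4.2.* At $\varepsilon=0$ the two groups move along $\gamma$. Their centre $c$ is fixed and their gap solves $\dot\rho=-\rho\phi(\rho)$. By Lemma A.1, for small $\varepsilon$ the trajectory stays in the tube, has diameter at most $C\exp(-\mu t)$, and converges to the unperturbed trajectory. This also holds for a segment shifted by $o(1)$, and the rest of the proof covers that case without change.

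*Transverse motion.* Let $Z(t)=\max_i|z_i(t)|$. At a maximizing index, $\langle z_j-z_i,z_i\rangle\le0$ for all $j$. Hence (10) gives $\dot Z\le C\exp(-\mu t)Z$ almost everywhere, and so $Z(t)\le C\varepsilon$ for all $t$.

Each $w^\perp(x_i,x_j)$ is linear in $(z_i,z_j)$ up to $O(\varepsilon^2)$, with coefficients smooth in $(u_i,u_j)$. On bounded time intervals, $(z_i/\varepsilon)_i$ therefore converges to the solution of a linear system along the unperturbed trajectory. That system is invariant under exchanging agents 1 and 2, and the initial value is odd under this exchange. Its solution thus has the form $(e_t,-e_t,0,\dots,0)$. By (10) and (11),
$$\dot e_t=-\frac2N\phi(0)e_t-\frac nN\rho\,\phi(\rho)H_\rho e_t.$$
In the variable $\rho$, this is (4).

*Longitudinal motion.* The mean $\bar u$ of the $u_i$ satisfies
$$\dot{\bar u}=\frac1{N^2}\sum_{i<j}\phi(r_{ij})\,\Xi(x_i,x_j).$$
By (10), this is $O(\varepsilon^2\exp(-\mu t))$. At a fixed time, a pair within one group contributes $o(\varepsilon^2)$, again by (10). By (11), each of the $2n$ other pairs has $\Xi=\varepsilon^2\rho\langle Q_\rho e_t,e_t\rangle+o(\varepsilon^2)$. Dominated convergence gives
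$$\frac{\bar u(\infty)-\bar u(0)}{\varepsilon^2}\longrightarrow\frac{2n}{N^2}\int_0^\infty\rho\,\phi(\rho)\langle Q_\rho e_t,e_t\rangle\,dt=\langle B_\phi(r)e,e\rangle.$$

The transverse mean satisfies $\bar z(t)=o(\varepsilon)$ for each fixed $t$, and $\dot{\bar z}=O(\varepsilon\exp(-\mu t))$ by (10). Hence $\bar z(\infty)=o(\varepsilon)$, which proves (5).

Finally, (3) says that every solution of the differential equation in (4) satisfies
$$\frac d{d\rho}\langle B_\phi(\rho)e(\rho),e(\rho)\rangle=\frac{2n}{N^2}\langle Q_\rho e(\rho),e(\rho)\rangle.$$
The fundamental matrix of (4) is invertible and $C^1$, so $B_\phi$ is $C^1$. Expanding the derivative gives (6). ∎

*Proof of Theorem 4.1.* (a) Lift $x_1(t)$ to the universal cover $\mathbb R^d$, and lift the other agents by $\tilde x_j=\tilde x_1+w(x_1,x_j)$. For large $t$ we have $|\tilde x_i-\tilde x_j|=r_{ij}$ for all $i,j$. The set of times at which this holds is closed. It is also open, because $r_{ij}<\operatorname{inj}(\mathcal M)$. So it contains every $t\ge0$, and the lifts solve the Euclidean system. Their mean is conserved, which gives
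$$\mathsf C_\phi(X)=\exp_{x_1}\Big(\frac1N\sum_jw(x_1,x_j)\Big).$$
This does not depend on $\phi$.

(b) By (5), $B_\phi=B_\psi=:B$ on every segment. Subtracting the two equations (6) gives
$$\Big(\frac{\phi(0)}{\phi(r)}-\frac{\psi(0)}{\psi(r)}\Big)B(r)=0.$$
If the kernels are not proportional, the scalar factor is nonzero on an open interval of lengths. Then $B=0$ on every segment with length in that interval, so $Q=0$ on these segments by (6). By Lemma A.4, every Jacobi operator vanishes and $\mathcal M$ is flat. ∎

*Proof of Proposition 4.3.* Choose $\gamma$ with $\gamma(0)=o$ and $K(0)\neq0$, and a unit eigenvector $e$ of $K(0)$ with nonzero eigenvalue. Use the segment $\gamma([-r/2,r/2])$.

Case (i) follows from (7). In case (ii), (9) gives $Q_\rho=K(0)+O(R)$. By (4) and (9), $e(\rho)$ is a positive multiple of $e+O(R^2)$. The errors are bounded independently of $\phi$ and $N$. For small $R$, the integrand in (3) is thus nonzero and of one sign. ∎

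### B.2 Coercivity

For $\phi\in\mathcal H$ and a function $\theta$ of the distance, define
$$A_{ij}=\phi(r_{ij})\,D\mathsf C_\phi W_{ij},\qquad G[\theta]=\sum_{i<j}\theta(r_{ij})A_{ij}.$$
Then $G[\psi/\phi]=D\mathsf C_\phi f_\psi$, and $G[1]=0$ by (2). Put $R_1=\max I$.

**Lemma B.1.** *Assume active curvature.*

*(a) $|A_{ij}|\le Cr_{ij}^2$, and $A_{ij}=0$ at collinear configurations.*

*(b) For $r\in(0,R)$ and every sufficiently small $\delta>0$, there is a configuration $(x_1,x_2,y,\dots,y)\in\mathcal D^N$ with $r_{12}=\delta$, $d_{\mathcal M}(x_1,y)=d_{\mathcal M}(x_2,y)=r$ and $A_{12}\ne0$.*

*(c) There are configurations $X^\delta\in\Omega$ with $r_{12}=\delta$ such that $\delta^{-2}A_{12}(X^\delta)$ has a nonzero limit as $\delta\to0$. They converge to a collinear configuration in $\mathcal D^N$ whose other distances lie in $(0,R_1)$.*

*(d) There is a compact set $I_0\subset(0,R_1)$ such that every $r\in(0,R_1]$ equals $r_{12}(X)$ for some $X\in\Omega$ with $A_{12}(X)\neq0$ and all other distances in $I_0$.*

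*Proof.* On collinear configurations, $\mathsf C_\phi$ is the arclength mean. Each $W_{ij}$ preserves both collinearity and that mean, so $A_{ij}=0$ there.

Write $x_{1,2}=\exp_q(\pm\varepsilon e)$ with $|e|=1$. Let $h(\varepsilon)$ be the value of $\mathsf C_\phi$, with $q$, $e$ and the other agents fixed. The function $h$ is even and $C^2$, and $W_{12}=-(2\varepsilon/N)\partial_\varepsilon$. Hence
$$A_{12}=-\frac2N\,\phi(2\varepsilon)\,\varepsilon\int_0^\varepsilon h''. \tag{12}$$
By Lemma A.2, $h''$ is bounded and jointly continuous in all the parameters. This proves (a).

Choose a segment of length $r$ in $\mathcal D$ and a unit vector $e$ with $\langle B_\phi(r)e,e\rangle\neq0$. By (5), $h''(0)\ne0$ when $q=\gamma(a)$ and the other agents are at $y=\gamma(b)$. Take a smooth curve $x(\tau)$ on the sphere of radius $r$ about $y$, with $x(0)=\gamma(a)$ and $x'(0)=e$, and set $x_{1,2}=x(\pm\tau)$. As $\tau\to0$, the midpoint and direction of this pair tend to $\gamma(a)$ and $e$. So (12) proves (b).

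For (c), use such a segment with $r<R_1$. The inequality $h''(0)\ne0$ persists when $x_3,\dots,x_N$ are moved to distinct points of $\gamma$ near $y$. Now take $x_{1,2}=\exp_{\gamma(a)}(\pm\delta e/2)$.

For (d), start from (b) with $\delta$ small. The $A_{ij}$ sum to zero and vanish for $i,j\ge3$. Since $A_{12}\neq0$, some $A_{ij}$ with $i\le2<j$ is nonzero. Keep these two agents fixed. Move the other member of the pair slightly towards $y$, and move the remaining agents slightly along $\gamma$ towards $\gamma(a)$, to distinct points. After relabelling, we have a configuration in $\Omega$ with $r_{12}=r$, $A_{12}\ne0$, and all other distances less than $r$.

For $r\le R_1$, a small neighbourhood of this configuration realizes all nearby values of $r_{12}$, with $A_{12}\neq0$ and the other distances in a compact subset of $(0,R_1)$. Part (c) covers an interval $(0,\delta_1]$, and finitely many such neighbourhoods cover $[\delta_1,R_1]$. ∎

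*Proof of Theorem 4.4.* If $v=\psi/\phi-\lambda$, then $\psi-(\bar\psi/\bar\phi)\phi=\phi v-(\overline{\phi v}/\bar\phi)\phi$. Hence
$$\mathrm{Err}(\psi,\phi)\le C\inf_\lambda\|\psi/\phi-\lambda\|_{L^2(I)}.$$
Suppose the theorem fails along a sequence $(\phi_\nu,\psi_\nu,k_\nu)$. Passing to a subsequence, $\phi_\nu\to\phi\in\mathcal H$. By Lemma A.2, the corresponding $A^\nu_{ij}$ converge locally uniformly to $A_{ij}$.

Apply Lemma B.1 to $\phi$. Choose $J=[\delta_0,R_1]\supset I$, with $\delta_0>0$, whose interior contains $I_0$. Let $v_\nu$ be $\psi_\nu/\phi_\nu$ minus its mean on $J$, and put
$$t_\nu=\|v_\nu\|_{L^2(J)},\qquad\theta_\nu=v_\nu/t_\nu.$$
The $v_\nu$ are bounded in $C^s([0,R])$. Write $k=k_\nu$. Since $G_\nu[1]=0$, the failure of the theorem gives
$$\frac{k^{-s}}{t_\nu}\to0,\qquad k\sum_{\ell\le k}\sum_j\Big|\int\chi_{j\ell}\,G_\nu[\theta_\nu]\Big|^2\to0. \tag{13}$$
In particular $k\to\infty$. We may also assume that $\theta_\nu$ converges weakly in $L^2(J)$.

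*Step 1: strong local convergence.* Fix $r\in(0,R_1]$ and take $X$ from Lemma B.1(d). Choose a unit vector $\mathbf a$ and a bump $\omega=\omega_\ell$ with $\omega(X)>0$, such that on its support $\mathbf a\cdot A_{12}>0$ and all distances other than $r_{12}$ lie in $J$.

On $\Omega$, both $r_{12}$ and $(r_{12},r_{ij})$ are submersions for $\{i,j\}\ne\{1,2\}$, because each of the two pairs contains an agent missing from the other. Integrating over their fibres gives, for every bounded $\zeta$,
$$\int\zeta(r_{12})\,\omega\ \mathbf a\cdot G_\nu[\theta_\nu]\,dX=\int\zeta\,(\alpha_\nu\theta_\nu+F_\nu)\,d\rho,\qquad F_\nu(\rho)=\int_JL_\nu(\rho,\rho')\theta_\nu(\rho')\,d\rho'.$$
The functions $\alpha_\nu$ and $L_\nu$ are continuous and converge uniformly. The limit $\alpha$ of $\alpha_\nu$ is positive on a closed interval $V\subset(0,R)$ with $r$ in its interior. By weak convergence of $\theta_\nu$, the $F_\nu$ converge uniformly to a continuous function $F$. Set $\theta=-F/\alpha$ on $V$.

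For each hat function $\zeta_j$ supported in $V$, the mean value theorem gives a point $\rho_j$ in its support with
$$\int\zeta_j(\alpha_\nu\theta_\nu+F_\nu)=\frac Rk(\alpha_\nu\theta_\nu+F_\nu)(\rho_j).$$
By (13), $k^{-1}\sum_j|\theta_\nu(\rho_j)-\theta(\rho_j)|^2\to0$. Every point of $V$ is within $O(1/k)$ of some $\rho_j$, so
$$\|\theta_\nu-\theta\|_{L^2(V)}\le o(1)+Ck^{-1}\|\theta_\nu'\|_{L^2(V)}.$$

Comparison with Taylor polynomials on intervals of length about $\delta$ gives the interpolation inequality
$$\|v'\|_{L^2(V)}\le C\big(\delta^{-1}\|v\|_{L^2(V)}+\delta^{s-1}\|v\|_{C^s}\big),\qquad0<\delta\le|V|.$$
Apply it with $\delta=\Lambda/k$, for a large fixed $\Lambda$. By the first limit in (13),
$$\|\theta_\nu-\theta\|_{L^2(V)}\le o(1)+C\Lambda^{-1}\big(\|\theta_\nu-\theta\|_{L^2(V)}+\|\theta\|_{L^2(V)}\big).$$
Absorb the first term in the bracket, let $\nu\to\infty$, and then let $\Lambda\to\infty$. This gives $\theta_\nu\to\theta$ in $L^2(V)$.

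The local limits agree on overlaps. Hence $\theta_\nu$ converges in $L^2_{\rm loc}((0,R_1])$ to a continuous function $\theta$, which has mean zero and norm one on $J$.

*Step 2: the limit is constant.* For fixed $\ell$ and large $k$, we have $\sum_j\chi_{j\ell}=\omega_\ell$. So (13) and the Cauchy–Schwarz inequality give $\int\omega_\ell\,G_\nu[\theta_\nu]\to0$. By Step 1, $\int\omega_\ell\,G[\theta]=0$ whenever all distances on the support of $\omega_\ell$ are below $R_1$. Since $G[\theta]$ is continuous, it vanishes at every configuration in $\Omega$ of diameter less than $R_1$.

Evaluate this identity at $X^\delta$ from Lemma B.1(c). All terms other than $\theta(\delta)A_{12}$ tend to zero, because the limit configuration is collinear. Therefore $\delta^2\theta(\delta)\to0$. By Lemma B.1(a), each term $\theta(r_{ij})A_{ij}$ then extends continuously by zero to $r_{ij}=0$. So $G[\theta]=0$ also holds when agents coincide.

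At the configurations of Lemma B.1(b), with $r<R_1$, the identities $G[\theta]=0$ and $G[1]=0$ give
$$(\theta(\delta)-\theta(r))\,A_{12}=0.$$
Thus $\theta(r)=\theta(\delta)$ for all sufficiently small $\delta$. Since $r$ is arbitrary, $\theta$ is constant. This contradicts its normalization on $J$. ∎

### B.3 Rate of Convergence

*Proof of Theorem 4.5, upper bound.* Define the random array
$$\mathcal N(\psi)=\sqrt k\,\big(T_{j\ell}(\psi)-\mathbb E\,T_{j\ell}(\psi)\big)_{j,\ell},$$
which is linear in $\psi$. Since $\mathbb E\,T_{j\ell}(\phi)=0$ and $\hat\phi_M$ minimizes the empirical loss,
$$\mathcal E^\phi_{\infty,k}(\hat\phi_M)^{1/2}\le\mathcal E_{M,k}(\phi)^{1/2}+\|\mathcal N(\hat\phi_M)\|\le2\sup_{\psi\in\mathcal H}\|\mathcal N(\psi)\|.$$

At most two hat functions are nonzero on each cell. For any $\psi\in C^1([0,R])$ we therefore have, almost everywhere,
$$\sum_j|\operatorname{div}(\chi_{j\ell}f_\psi)|^2\le C\,4^{-\ell}k^2\|\psi\|_{C^1}^2.$$
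Independence, the bound $p\ge p_0$, and boundedness of $\mathbb E[|Y^m|^2\mid X^m]$ give
$$\mathbb E\|\mathcal N(\psi)\|^2\le Ck^3\|\psi\|_{C^1}^2/M.$$

Each $\psi\in\mathcal H$ has a $2R$-periodic extension with uniformly bounded $H^2$ norm. Expand it in the modes $E_\nu(r)=\exp(\mathrm i\pi\nu r/R)$. The Cauchy–Schwarz inequality gives
$$\mathbb E\sup_{\psi\in\mathcal H}\|\mathcal N(\psi)\|^2\le C\sum_{\nu\in\mathbb Z}(1+|\nu|)^{-4}\,\mathbb E\|\mathcal N(E_\nu)\|^2\le C\frac{k^3}M.$$
By Theorem 4.4, $\mathbb E\,\mathrm{Err}(\hat\phi_M,\phi)^2\le C(k^3/M+k^{-2s})$, uniformly in $\phi$. The choice of $k$ in Section 3.3 gives the bound. ∎

*Proof of Theorem 4.5, lower bound.* Let $k=\max\{8,\lceil M^{1/(2s+3)}\rceil\}$ and split $I$ into $k$ equal cells. Fix a nonzero $\eta\in C_c^\infty(0,1)$ with integral zero, and let $\eta_j$ be its rescaled copy on the $j$-th cell. For $\tau\in\{0,1\}^k$ set
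$$\phi_\tau=1+c_0k^{-s}\sum_j\tau_j\eta_j.$$
For small $c_0>0$, independent of $k$, these kernels lie in $\mathcal H$. They all have mean one on $I$. We claim that
$$\|\mathsf C_{\phi_\tau}-\mathsf C_1\|_\infty\le Cc_0k^{-s-1}. \tag{14}$$

Let $X_t$ be a trajectory for the constant kernel $1$. Parametrize the geodesic from $x_i$ to $x_j$ by arclength, and let $h_l$ be the restriction of $\frac12d_{\mathcal M}^2(\cdot,x_l)$ to it. Agent $l$ contributes $(h_l'(0)-h_l'(r_{ij}))/N$ to $\dot r_{ij}$. This is nonpositive by convexity, and equals $-r_{ij}/N$ for $l=i$ and $l=j$. Hence $\dot r_{ij}\le-2r_{ij}/N$ for every pair.

Since $\mathsf C_{\phi_\tau}(X_t)\to\mathsf C_1(X)$, equation (2) gives
$$\mathsf C_{\phi_\tau}(X)-\mathsf C_1(X)=\sum_{i<j}\int_0^\infty(\phi_\tau-1)(r_{ij}(t))\,(D\mathsf C_{\phi_\tau}W_{ij})(X_t)\,dt.$$
Let $\Theta(r)=\int_0^r(\phi_\tau-1)$, so that $\|\Theta\|_\infty\le Cc_0k^{-s-1}$. The times with $r_{ij}(t)\in I$ form an interval of uniformly bounded length. On it, the integrand equals $\frac d{dt}\Theta(r_{ij}(t))$ times $D\mathsf C_{\phi_\tau}W_{ij}/\dot r_{ij}$. The second factor is uniformly bounded in $C^1$, by Lemma A.2 and the bound on $\dot r_{ij}$. Integration by parts proves (14).

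By the Varshamov–Gilbert bound [12, Lemma 2.9], there are $\tau^0=0,\tau^1,\dots,\tau^L$ with $L\ge2^{k/8}$ and mutual Hamming distances at least $k/8$. The corresponding kernels are separated in Err by a constant multiple of $c_0k^{-s}$. By (14), the laws of the data satisfy
$$\mathrm{KL}(P_{\tau^l},P_0)\le\frac{CMc_0^2k^{-2s-2}}{\sigma^2}\le\frac1{16}\log L$$
once $c_0$ is small enough.

Under this divergence bound, [12, Theorem 2.5] states that every estimator errs by at least half the separation, for one of the hypotheses, with probability at least an absolute positive constant. The mean squared error is therefore at least a constant multiple of $k^{-2s}$. ∎
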